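# Poisson Steps Are the Optimal Renewal Schedule for Mean-Square Stable Time-Delay Control of Linear Flexible Spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how slowly Time Delay Control (TDC) can be updated, with independent and identically distributed steps, when the flexible and gyroscopic dynamics of a spacecraft are unknown. The plant is any finite-dimensional, detectable, passive linear model of a free body. The controller has a constant gain $K$ and a reaching parameter $\gamma\in(-1,1)$, and the hub inertia $J_h$ satisfies $K\preceq gJ_h$. With exponential steps of mean below

$$h_*=\frac{1+\gamma}{(3-\gamma)\,g},$$

the rate loop is mean-square stable for every such plant, whatever the number, frequencies, and damping of its modes. The attitude loop is also stable if the slope of the sliding variable is below a bound that needs only low-frequency data. For every lossless plant with $K=gJ_h$, the value $h_*$ is the exact threshold of the rate loop. With two or more axes, no step distribution is robustly mean-square stabilizing beyond $h_*$, and every nonexponential shape fails strictly earlier. In contrast, for any positive lower and upper step bounds, there is one flexible spacecraft on which TDC diverges for all gains and all state-independent step sequences within those bounds.

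## I. Introduction

A digital attitude controller sees the spacecraft only at its sampling instants and holds its torque in between. Its designer needs to know how long the intervals may be, and whether varying them achieves anything that a fixed interval cannot. Event- and self-triggered control approach these questions through monitoring or prediction [3].

Kim and Cho [1] recently proposed a method that uses neither. They combine TDC [2] with a step rule taken from Runge–Kutta integration and derive asymptotic lower and upper bounds on the step. Part of their motivation is that existing estimates of the allowable interval are conservative. However, their analysis does not identify the largest allowable interval. In their rigid-body simulation, fixed-step TDC with the same mean interval also does better on five of six tracking indices. Both questions thus remain open for TDC.

The choice of schedule becomes decisive when the model uncertainty includes dynamics. Continuous collocated rate feedback removes energy from every structural mode, whereas a periodic hold can reverse its effect on modes above the Nyquist frequency. Colgate and Schenkel [4] showed that passivity under periodic sampling requires physical damping. Rebarber and Townley [5] gave infinite-dimensional loops that arbitrarily fast sampling destabilizes, and Wakaiki [6] gave conditions on the plant under which fast periodic sampling preserves polynomial stability. Negative-imaginary feedback tolerates sampling, but the theory in [7] uses positive position feedback and excludes free-body motion.

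Random timing is a classical remedy for aliasing [8], and exponential durations remove resonances in Hamiltonian Monte Carlo [9]. Moment stability of randomly sampled loops has also been studied at length [10]–[12]. Those tests apply to a given model and grow with its dimension. To our knowledge, they have produced neither an exact limit for TDC over all passive dynamics nor an optimal step distribution.

This study obtains both. Its contributions are as follows.

- **(Exact Mode-Independent Interval)** Under Poisson sampling, constant-gain TDC stabilizes the whole passive class in mean square whenever the mean step is below $h_*$ and the sliding slope is small. All lossless plants with $K=gJ_h$ have exactly this threshold in the rate loop (Theorem 1).

- **(Optimality of Poisson Steps)** With at least two axes, $h_*$ is the supremum of the robustly admissible mean steps over all independent and identically distributed (i.i.d.) schedules. Only the exponential shape reaches it, and no distribution with a positive minimum step is admissible (Theorem 2).

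- **(Failure of Bounded Steps)** One flexible spacecraft defeats all TDC gains and all state-independent schedules within given step bounds (Theorem 3). Almost every Poisson sequence, in contrast, stabilizes all the loops of Theorem 1(a) simultaneously (Corollary 1).

## II. Poisson-Step Time Delay Control Framework

### A. Controller Design

Consider the $m$-axis plant

$$\dot x=Ax+B(u+d),\qquad y=B^Tx,\qquad \dot q=y. \tag{1}$$

Here $q\in\mathbb R^m$ is the attitude error, $y$ is the body rate, $u$ is the torque, and $d$ is an unknown constant disturbance. The state $x$ has arbitrary finite dimension, and $|x|^2/2$ is the stored energy.

**Assumption 1** (*Passive Free Body*).

1. $A+A^T\preceq0$.
2. No eigenvector of $A$ with eigenvalue on the imaginary axis lies in $\ker B^T$.
3. The matrix $\begin{bmatrix}A&B\\B^T&0\end{bmatrix}$ is nonsingular.

The plant is *lossless* if $A+A^T=0$. Its *hub inertia* is $J_h=(B^TB)^{-1}$.

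The transfer matrix $P(p)=B^T(pI-A)^{-1}B$ satisfies $P+P^*\succeq0$ on the imaginary axis, away from its poles. By item 3 and the Schur complement formula, $P^{-1}$ is analytic near zero. Every plant therefore has positive constants $\omega_0,Z_0$ such that

$$\|P(i\omega)^{-1}\|\le Z_0\qquad\text{for }|\omega|\le\omega_0. \tag{2}$$

**Remark 1.** The linearized flexible spacecraft with stored wheel momentum $\ell$ is

$$J\dot y+\Theta^T\ddot\chi=\ell\times y+u+d,\qquad \ddot\chi+C_\chi\dot\chi+K_\chi\chi+\Theta\dot y=0,$$

where $C_\chi\succeq0$ and $K_\chi\succ0$. In energy coordinates it has the form (1), with $J_h=J-\Theta^T\Theta\succ0$, and it satisfies items 1 and 3. Item 2 says that every undamped mode is visible at the hub.

Let $t_0=0$ and $h_n=t_n-t_{n-1}$. Define the sliding variable $s=y+\beta q$, with $\beta\ge0$, and write $s_n=s(t_n)$. The torque held on $[t_n,t_{n+1})$ is

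$$u_n=u_{n-1}-K\big[(s_n-s_{n-1})+b\,s_n\big],\qquad b=1-\gamma\in(0,2), \tag{3}$$

where $K=K^T\succ0$. This is the time-delay law of [1] without the model-based term, and with the factor $M/h_n$ replaced by a constant, where $M$ is the nominal inertia. We call $\beta=0$ the *rate loop* and $\beta>0$ the *attitude loop*.

Fix $K$, $\gamma$, and $g>0$. Let $\mathcal P$ be the class of plants that satisfy Assumption 1 and $K\preceq gJ_h$.

### B. Error Dynamics

For any time unit $T>0$, replace

$$(t,\ A,\ B,\ y,\ q,\ u+d,\ \beta)$$

by

$$\big(t/T,\ TA,\ B(TK)^{1/2},\ (TK)^{1/2}y,\ (K/T)^{1/2}q,\ (K/T)^{-1/2}(u+d),\ T\beta\big).$$

This preserves (1), (3), and Assumption 1, and gives

$$K=I,\qquad B^TB\preceq gT\,I. \tag{4}$$

In these units, set $v=s_n$ and $z=-u_n-d-s_n$ on $[t_n,t_{n+1})$. The loop becomes

$$\begin{aligned}
&\text{between updates:}&&\dot x=Ax-B(z+v),\quad \dot q=y,\quad \dot z=\dot v=0,\\
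&\text{at an update:}&&z\leftarrow z+bs,\quad v\leftarrow s.
\end{aligned} \tag{5}$$

Let $\xi=(x,q,z,v)$, with $q$ omitted in the rate loop. Write the flow as $\dot\xi=F\xi$ and the update as $\xi\leftarrow(I+ER)\xi$. Here $E$ embeds the coordinates $(z,v)$, and $R\xi=(bs,\ s-v)$. Then

$$\xi(t_n)=(I+ER)e^{Fh_n}\xi(t_{n-1}). \tag{6}$$

Since $\|e^{At}\|\le1$, the matrix $e^{Ft}$ grows at most polynomially.

**Definition 1** (*Stability and Admissibility*). Let the steps be i.i.d. copies of a random variable $H>0$ with finite mean $\bar h$. The loop is *mean-square stable* if there are $C$ and $\rho<1$ such that $\mathbb E|\xi(t_n)|^2\le C\rho^n|\xi(0)|^2$ for all $n$ and all initial states. The law of $H$ is *admissible* if, for each plant in $\mathcal P$, the attitude loop is mean-square stable for all sufficiently small $\beta>0$.

Stability includes $u+d\to0$, so it includes rejection of the disturbance.

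### C. Convergence under Poisson Steps

In this subsection $H$ is exponential. Take $T=\bar h$, so that the updates form a Poisson process of unit rate. Put

$$G=g\bar h,\qquad G_*=gh_*=\frac{2-b}{2+b},\qquad \bar A=F+ER.$$

The second moment $X=\mathbb E\,\xi\xi^T$ obeys

$$\begin{aligned}
\dot X=\mathcal LX&:=FX+XF^T+(I+ER)X(I+ER)^T-X\\
&\phantom{:}=\bar AX+X\bar A^T+ERXR^TE^T.
\end{aligned}$$

The semigroup $e^{t\mathcal L}$ preserves the semidefinite order. The next lemma is a standard stochastic small-gain test (compare [13]), included for completeness.

**Lemma 1** (*Moment Test*). The loop is mean-square stable if and only if $e^{t\mathcal L}\to0$. This holds if $\bar A$ is Hurwitz and some $\Sigma\succ0$ satisfies

$$\mathcal T(\Sigma):=\int_0^\infty Re^{\bar At}E\,\Sigma\,E^Te^{\bar A^Tt}R^T\,dt\prec\Sigma. \tag{7}$$

*Proof.* The matrix $W=\int_0^\infty e^{-t}e^{F^Tt}e^{Ft}dt$ is finite and positive definite, and

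$$\int_0^\infty\mathbb E|\xi(t)|^2dt=\sum_{n\ge0}\mathbb E\,\xi(t_n)^TW\xi(t_n).$$

The moments on each side follow a finite-dimensional time-invariant linear system. On each side, finiteness for all initial states is therefore equivalent to exponential decay. This proves the first claim.

For the second, let $X\succ0$ solve $\bar AX+X\bar A^T=-E\Sigma E^T-\epsilon I$. By (7), $RXR^T\preceq\Sigma$ for small $\epsilon>0$. Hence $\mathcal LX\preceq-\epsilon I\preceq-\kappa X$ for some $\kappa>0$. It follows that $e^{t\mathcal L}X\preceq e^{-\kappa t}X$, and so $e^{t\mathcal L}\to0$. ∎

The main step is to find one $\Sigma$ that serves every plant. Below, the entries of a $2\times2$ matrix are understood to be multiplied by $I_m$.

**Lemma 2** (*Mode-Independent Certificate*). In the rate loop, $\bar A$ is Hurwitz. Define

$$X_1=\operatorname{diag}(I,bI,I),\qquad f=\begin{bmatrix}0\\I\\-I\end{bmatrix},$$

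and, for $c\ge0$,

$$X=X_1+c\,\bar A^{-1}X_1\bar A^{-T}-(Gb+2c)ff^T,\qquad
\Sigma=\begin{bmatrix}2c&Gb\\Gb&2(1-Gb-c)\end{bmatrix}.$$

Then

$$\bar AX+X\bar A^T\preceq-E\Sigma E^T, \tag{8}$$

$$RXR^T\preceq\Sigma-\operatorname{diag}\big(c(2-b)-Gb^2,\ \ 1-G(1+b)-c\big). \tag{9}$$

Both are equalities if the plant is lossless and $B^TB=GI$.

*Proof.* We have

$$\bar A=\begin{bmatrix}A&-B&-B\\bB^T&0&0\\B^T&0&-I\end{bmatrix},\qquad
\bar AX_1+X_1\bar A^T=\operatorname{diag}(A+A^T,0,-2I).$$

Suppose that $\bar A\xi=\lambda\xi$ with $\xi\ne0$ and $\operatorname{Re}\lambda\ge0$. Then

$$2\operatorname{Re}\lambda\;\xi^*X_1^{-1}\xi=x^*(A+A^T)x-2|v|^2,$$

so $\operatorname{Re}\lambda=0$ and $v=0$. The last two block rows give $B^Tx=0$ and $\lambda z=0$. If $\lambda\ne0$, item 2 of Assumption 1 gives $\xi=0$. If $\lambda=0$, item 3 does. Thus $\bar A$ is Hurwitz.

Let $e=[0\ \ 0\ \ I]^T$, so that $\bar Af=e$. Put $X_2=\bar A^{-1}X_1\bar A^{-T}$ and $X_3=ff^T$. Then

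$$\begin{aligned}
\bar AX_1+X_1\bar A^T&\preceq-2ee^T,\\
\bar AX_2+X_2\bar A^T&\preceq-2ff^T,\\
\bar AX_3+X_3\bar A^T&=ef^T+fe^T.
\end{aligned}$$

The second line is the congruence of the first by $\bar A^{-1}$. Adding the lines with weights $1$, $c$, and $-(Gb+2c)$ gives (8).

The controller states do not move between updates, so $R=E^T\bar A$. Consequently,

$$RX_1R^T\preceq\begin{bmatrix}Gb^2&Gb\\Gb&G+1\end{bmatrix},\quad
RX_2R^T=\begin{bmatrix}b&0\\0&1\end{bmatrix},\quad
RX_3R^T=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

The same weights give (9). The only inequalities used were $A+A^T\preceq0$ and $B^TB\preceq GI$. ∎

**Theorem 1** (*Exact Mean Interval under Poisson Steps*). Let the steps be i.i.d. exponential with mean $\bar h$.

(a) If $\bar h<h_*$, the rate loop is mean-square stable for every plant in $\mathcal P$. Moreover, there is $\beta_0>0$, depending only on $K,\gamma,g,\bar h,\omega_0,Z_0$, such that the attitude loop is mean-square stable for $0<\beta\le\beta_0$ and every plant in $\mathcal P$ satisfying (2).

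(b) If $\bar h\ge h_*$, the rate loop fails to be mean-square stable for every lossless plant in $\mathcal P$ with $K=gJ_h$.

*Proof.* *1) Rate loop.* The condition $G<G_*$ is equivalent to $Gb^2/(2-b)<1-G(1+b)$. Choose $c$ strictly between these two numbers. Then $1-Gb-c>G$, and

$$4c(1-Gb-c)>\frac{4G^2b^2}{2-b}>G^2b^2,$$

so $\Sigma\succ0$. Integrating (8) along the stable flow of $\bar A$ and applying (9) gives

$$\mathcal T_0(\Sigma)\preceq RXR^T\preceq\Sigma-\delta I. \tag{10}$$

The subscript denotes the value of $\beta$. Neither $\Sigma$ nor $\delta>0$ depends on the plant. Lemma 1 proves stability.

*2) Attitude loop.* Let $\mathcal H_\beta(p)=R(pI-\bar A_\beta)^{-1}E$. This is the transfer matrix from $w=(w_1,w_2)$ to $(bs,\ s-v)$ when the plant is connected to

$$\dot z=bs+w_1,\qquad \dot v=s-v+w_2.$$

Let $W_\beta$ be the transfer matrix from $w$ to $s$, and define

$$C(p)=\frac bp+\frac1{p+1},\qquad S=(I+PC)^{-1},\qquad \Delta_\beta=\frac{\beta S}{p+\beta}.$$

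The matrix $S$ is stable, because it is a closed-loop transfer matrix with state matrix $\bar A_0$. From $y=s-\beta s/(p+\beta)$ we obtain

$$\Big(I+PC-\frac{\beta}{p+\beta}I\Big)s=-P\Big(\frac{w_1}p+\frac{w_2}{p+1}\Big).$$

This relation and the Schur determinant formula give

$$\begin{aligned}
W_\beta&=(I-\Delta_\beta)^{-1}W_0,\\
\det(pI-\bar A_\beta)&=(p+\beta)^m\det(pI-\bar A_0)\det(I-\Delta_\beta).
\end{aligned} \tag{11}$$

We next bound $\Delta_\beta$ uniformly over the plants. On the imaginary axis,

$$\operatorname{Re}C=\frac1{1+\omega^2},\qquad \frac b{|\omega|}\le|C|\le\frac3{|\omega|}.$$

Since $S=C^{-1}(C^{-1}I+P)^{-1}$ and $P+P^*\succeq0$,

$$\|S(i\omega)\|\le\frac{|C|}{\operatorname{Re}C}\le\frac{3(1+\omega^2)}{|\omega|}.$$

Express (2) in the units of (4), and let $\omega_1=\min\{\omega_0,\ b/(2Z_0)\}$. For $|\omega|\le\omega_1$, the formula $S=(P^{-1}+CI)^{-1}P^{-1}$ gives

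$$\|S(i\omega)\|\le 2Z_0|\omega|/b\le|\omega|/\omega_1.$$

Together, the two bounds yield

$$\|\Delta_\beta\|_\infty\le\epsilon:=3\beta(1+\omega_1^{-2}).$$

If $\epsilon<1$, then $\bar A_\beta$ is Hurwitz by (11). Since $s-v=(ps-w_2)/(p+1)$, the $H_2$ norms satisfy

$$\|\mathcal H_\beta-\mathcal H_0\|_2\le3\|W_\beta-W_0\|_2\le\frac{3\epsilon}{b(1-\epsilon)}\|\mathcal H_0\|_2.$$

By Parseval's identity, $\mathcal T_\beta(\Sigma)=\frac1{2\pi}\int\mathcal H_\beta\Sigma\mathcal H_\beta^*\,d\omega$. In particular, (10) gives $\|\mathcal H_0\|_2^2\le\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$. Hence $\|\mathcal T_\beta(\Sigma)-\mathcal T_0(\Sigma)\|=O(\epsilon)$, with a constant independent of the plant. Choose $\beta_0$ to make this smaller than $\delta$. Lemma 1 then completes (a).

*3) Converse.* Under the hypotheses of (b), take $c=Gb^2/(2-b)$. The equalities in Lemma 2 give

$$\mathcal LX=(G/G_*-1)\,ee^T\succeq0.$$

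If the loop were stable, then $X=-\int_0^\infty e^{t\mathcal L}(\mathcal LX)\,dt\preceq0$. However, the $x$-block of $X$ is at least $I$, a contradiction. ∎

### D. Optimal Step Distribution

We now allow any law of $H$ and assume $m\ge2$. The class $\mathcal P$ contains the gyrostats

$$(K/g)\dot y=\Omega y+u+d,\qquad \Omega=-\Omega^T.$$

For $m=3$, these are rigid spacecraft with stored momentum.

Take $T=1/g$, so that $H$ has mean $G=g\bar h$. For each $\omega\ne0$, we can choose $\Omega$ so that two axes decouple and form the complex plant $\dot y=i\omega y+u+d$. Define $\psi(\omega)=1-\mathbb E\,e^{i\omega H}$. Wherever $\psi\ne0$, define the even real functions $\alpha,\mu,D$ by

$$\frac1\psi=\alpha+\frac{i\mu}{\omega},\qquad D=\alpha+\eta\alpha\mu-\mu,\qquad \eta=\frac{2b}{2+b}=1-G_*. \tag{12}$$

Since $|1-\psi|\le1$, we have $\alpha\ge1/2$.

**Lemma 3** (*Gyrostat Test*). If $\psi(\omega)\ne0$ and $D(\omega)>0$, the second moment of this gyrostat's rate loop grows exponentially from some initial state. Its attitude loop fails to be mean-square stable for every sufficiently small $\beta>0$.

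*Proof.* Let $(y,z)$ be the rate-loop state just after an update, and put $\zeta=z-by$. One step gives

$$y^+=y+(e^{i\omega H}-1)w,\qquad \zeta^+=z,\qquad w=y+\frac{i(y+z)}\omega.$$

We have $\mathbb E(e^{i\omega H}-1)=-\psi$ and $\mathbb E|e^{i\omega H}-1|^2=2\operatorname{Re}\psi$. Writing $\Delta$ for the expected one-step increment, we get

$$\Delta|y|^2=2\operatorname{Re}\big[\psi w(\bar w-\bar y)\big],\qquad
\Delta(\zeta\bar y)=b|y|^2-\bar\psi z\bar w.$$

With $z\bar y=r_1+ir_2$, expansion gives

$$\begin{aligned}
\frac{\omega^2}{2|\psi|^2}\Delta|y|^2&=\alpha\big(|y|^2+2r_1+|z|^2-\omega r_2\big)-\mu\big(|y|^2+r_1\big),\\
\omega\,\Delta\operatorname{Im}(\zeta\bar y/\bar\psi)&=-b\mu|y|^2+r_1+|z|^2-\omega r_2,\\
\frac1{2b}\Delta|\zeta|^2&=r_1-\frac b2|y|^2.
\end{aligned}$$

Therefore the quadratic form

$$Q=\frac{\omega^2|y|^2}{2|\psi|^2}-\alpha\omega\operatorname{Im}\frac{\zeta\bar y}{\bar\psi}+\frac{\mu-\alpha}{2b}|\zeta|^2$$

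satisfies

$$\Delta Q=(1+b/2)\,D\,|y|^2. \tag{13}$$

The form $|y|^2+\mathbb E|y^+|^2$ is positive definite in $(y,z)$, because $\psi\ne0$. It thus dominates a positive multiple of $Q$. Applying (13) twice gives $\mathbb EQ_{n+2}\ge(1+\kappa)\mathbb EQ_n$ for some $\kappa>0$. The initial state $y=1$, $\zeta=0$ has $Q_0>0$, which proves exponential growth.

Now retain $q$ in this two-axis subsystem. The only unbounded entries of $e^{Ft}$ are in the $q$-row, and they grow linearly. If $\mathbb EH^2=\infty$, then $\mathbb E|q(t_1)|^2=\infty$ for an initial state with $z+v\ne0$. Otherwise, the second-moment operator of (6) is finite and continuous in $\beta$. Its spectral radius exceeds one at $\beta=0$, and hence for all small $\beta$. ∎

Admissibility therefore requires $D\le0$ at every frequency where it is defined. To turn this into a bound on the mean step, introduce

$$U(p)=\frac1{1-\mathbb E\,e^{-pH}},\qquad
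\langle\phi\rangle_r=\frac1\pi\int_{\mathbb R}\phi(\omega)\frac{r\,d\omega}{r^2+\omega^2}\quad(r>0).$$

**Lemma 4** (*Sum Rules*). Suppose that, for $\omega\ne0$, $\psi$ does not vanish, $\alpha$ is bounded, and $\mu>0$. Then, for every $r>0$,

$$\langle\alpha\rangle_r=U(r)-\frac1{Gr},\qquad \langle\mu\rangle_r=r\big(U(r)-1\big). \tag{14}$$

*Proof.* See Appendix A. ∎

**Theorem 2** (*Optimality of Poisson Steps*). Let $m\ge2$.

(a) Every admissible law has $\bar h\le h_*$. Thus $h_*$ is the supremum of the admissible means.

(b) If $H_1>0$ has mean one and is not exponential, there is $h'<h_*$ such that the law of $\bar hH_1$ is inadmissible for every $\bar h>h'$.

(c) Every admissible law has $\Pr(H\le\tau)>0$ for all $\tau>0$.

The same statements hold if admissibility is defined by stability of the rate loop.

*Proof.* By Lemma 3, either form of admissibility implies

$$D(\omega)\le0\qquad\text{whenever }\psi(\omega)\ne0. \tag{15}$$

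We use only (15). It excludes $\mu=0$, since then $D=\alpha>0$.

Suppose that $\psi$ has a positive zero. Because $\psi(\omega)\sim-iG\omega$ near zero, there is a smallest one, $\omega'$. Then $\omega'H\in2\pi\mathbb Z$ almost surely. At $\omega'/2$, the number $\psi$ is real and nonzero, so $\mu=0$, which is impossible.

Hence $\mu$ is continuous and nonzero on $(0,\infty)$. Since $\mu(0+)=1/G$, it is positive. Condition (15) now reads

$$\alpha\le\frac{\mu}{1+\eta\mu}.$$

In particular, $\alpha<1/\eta$, and Lemma 4 applies.

The right side is strictly concave in $\mu$. At $\lambda_*=1/G_*=1/(1-\eta)$, it has value $1$ and slope $\lambda_*^{-2}$. Thus

$$\alpha\le\frac{\mu}{1+\eta\mu}\le1+\frac{\mu-\lambda_*}{\lambda_*^2}. \tag{16}$$

Average (16) with $r=\lambda_*^2$ and use (14):

$$U(r)-\frac1{Gr}\le U(r)-\frac{\lambda_*}{r}.$$

The unknown value $U(r)$ cancels, leaving $G\le G_*$. Together with Theorem 1, this proves (a).

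If $G=G_*$, both inequalities in (16) are equalities for all $\omega\neq0$. Hence $\mu\equiv\lambda_*$ and $\alpha\equiv1$. By (12), $\mathbb E\,e^{i\omega H}=\lambda_*/(\lambda_*-i\omega)$, so $H$ is exponential.

For $H=GH_1$, condition (15) becomes $G\alpha_1\le\mu_1(1-\eta\alpha_1)$, where $\alpha_1,\mu_1$ belong to $H_1$. This condition is closed in $G$. If any $G>0$ satisfies it, so does the supremum of such $G$. The equality case places that supremum strictly below $G_*$, proving (b).

Finally, $\mu>0$ means that $\mathbb E\sin\omega H>0$ for all $\omega>0$. For $\epsilon>0$,

$$\begin{aligned}
&\int_0^\infty e^{-\epsilon\omega}(1-\cos\omega\tau)\frac{\mathbb E\sin\omega H}{\omega}\,d\omega\\
&\qquad=\mathbb E\Big[\arctan\frac H\epsilon-\frac12\arctan\frac{H+\tau}\epsilon-\frac12\arctan\frac{H-\tau}\epsilon\Big].
\end{aligned}$$

The left side is positive and increases as $\epsilon\downarrow0$. If $H>\tau$ almost surely, the right side tends to zero. This contradiction proves (c). ∎

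### E. Divergence under Bounded Steps

When the steps are also bounded above, the obstruction needs neither independence nor constant gains. Consider

$$u_n=u_{n-1}-(K_ny_n+L_nq_n)+(K_n'y_{n-1}+L_n'q_{n-1}). \tag{17}$$

The matrices $K_n,L_n$ are arbitrary. The matrices $K_n',L_n'$ are symmetric, with $K_n'\succeq kI$ for some $k>0$ and $L_n'\succeq0$.

This family contains (3). For bounded steps, it also contains the complete law of [1], linearized at rest with a scalar slope. In that case $K_n'=M/h_n+\beta M$ and $L_n'=\beta M/h_n$.

**Theorem 3** (*One Plant Defeats All Bounded Schedules*). Let $0<h_{\min}\le h_{\max}<\infty$ and $J>0$. There is a lossless plant satisfying Assumption 1, with $J_h=JI$, that has the following property. For every fixed sequence of steps in $[h_{\min},h_{\max}]$ and every fixed sequence of gains as in (17), the state $(x_n,q_n,u_n+d)$ diverges exponentially from almost every initial value.

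*Proof.* Expand $\cos^{2N}(\theta/2)=c_0+\sum_{j=1}^Nc_j\cos j\theta$, where $c_j=2\cdot4^{-N}\binom{2N}{N-j}>0$ for $j\ge1$. Differentiation gives

$$\sum_{j=2}^Njc_j\sin j\theta=\sin\theta\Big[\frac N2\cos^{2N-2}(\theta/2)-c_1\Big]. \tag{18}$$

Put $\nu=\pi/(2h_{\max})$. Since $c_1\ge1/(2N+1)$, expression (18) is negative on $[\nu h_{\min},\pi/2]$ for large $N$. Fix such an $N$.

Let each axis be a minimal lossless realization of

$$P(p)=\frac{a_0}p+\sum_{j=2}^N\frac{a_jp}{p^2+j^2\nu^2},\qquad a_j=\nu j^2c_j,\quad a_0>0.$$

Its state matrix consists of a zero block and rotation blocks of frequencies $j\nu$. The corresponding input blocks are $\sqrt{a_0}$ and $(\sqrt{a_j},0)^T$, so Assumption 1 holds. By Foster's reactance theorem [15], it represents a hub with undamped torsional appendages.

The response to $u+d\equiv1$ that vanishes at $t=0$ is, for all real $t$,

$$\hat y(t)=a_0t+\sum_{j=2}^N\frac{a_j\sin j\nu t}{j\nu},\qquad
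\hat q(t)=\frac{a_0t^2}2+\sum_{j=2}^N\frac{a_j(1-\cos j\nu t)}{j^2\nu^2}.$$

The function $\hat y$ is odd, and $\hat q$ is even and nonnegative. By (18), we can choose $a_0$ so small that $\hat y<0$ on $[h_{\min},h_{\max}]$. Rescale all the coefficients by a common positive factor to obtain $J_h=JI$. Then $\hat y\le-\kappa<0$ on that interval, for some $\kappa$.

Write one hold as $(x_n,q_n)=\Phi\,(x_{n-1},q_{n-1})+\Gamma(u_{n-1}+d)$. The flow has zero trace, so $\det\Phi=1$. A row operation removes the current-sample terms in (17). The one-step map therefore has determinant

$$\det\begin{bmatrix}\Phi&\Gamma\\C_n'&I\end{bmatrix}=\det(I-C_n'\Phi^{-1}\Gamma),\qquad C_n'=[K_n'B^T\ \ L_n'].$$

The matrix $-\Phi^{-1}\Gamma$ is the unit-input state response at time $-h_n$. The determinant is thus

$$\det\big(I-\hat y(h_n)K_n'+\hat q(h_n)L_n'\big)\ge(1+k\kappa)^m.$$

Hence the norm of the $n$-step transition matrix $\Psi_n$ grows at least exponentially. Let $e_n$ be its leading right singular vector, so that $|\Psi_n\xi|\ge\|\Psi_n\|\,|e_n^T\xi|$. In any ball, the set where $|e_n^T\xi|\le n^{-2}$ has measure $O(n^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

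**Remark 2.** Theorem 3 applies to every schedule chosen independently of the initial state. It does not cover general state-dependent rules, including the step rule of [1]. It does show that step bounds alone cannot certify robustness to flexible modes.

## III. Practical Implementation

### A. Timestep Generation

The schedule is $h_{n+1}=-\bar h\ln\upsilon_n$, where the $\upsilon_n$ are independent and uniform on $(0,1)$. It needs no monitoring or prediction. Although it has no minimum step, $t_n/n\to\bar h$ almost surely, which excludes Zeno behavior. The sequence can also be drawn before the plant is known.

**Corollary 1** (*One Sequence for All Plants*). Let $\bar h<h_*$. For almost every realization of the exponential steps, $\xi(t)\to0$ exponentially for all plants and slopes covered by Theorem 1(a), and for all initial states. The decay constants may depend on the plant, the slope, and the realization.

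*Proof.* See Appendix B. ∎

For a given stable loop, the steps may be clipped to a sufficiently wide interval $[h_{\min},h_{\max}]$. Indeed, the second-moment operator of (6) converges as the interval expands, by dominated convergence. Theorem 3 shows that no such interval serves the whole class.

### B. Nonlinear Dynamics and Actuator Degradation

**Corollary 2** (*Local Nonlinear Stability*). Consider a plant with $C^2$ dynamics and outputs, whose linearization at rest is (1). Suppose that the linearized loop is covered by Theorem 1(a). Then there are $C,\kappa>0$ such that the nonlinear loop satisfies $|\xi(t)|\le Ce^{-\kappa t}$ for all $t\ge0$, with probability at least $1-C|\xi(0)|^2$.

*Proof.* See Appendix B. ∎

This covers quaternion kinematics and the Euler terms, with $q$ taken as twice the vector part of the error quaternion.

If $K$ is diagonal, constant actuator effectiveness $\Lambda=\operatorname{diag}(\lambda_i)$, with $0<\lambda_i\le1$, replaces $K$ by $\Lambda K\preceq K$. The same $h_*$ remains sufficient, although $\beta_0$ may depend on $\Lambda$.

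## IV. Analytical Demonstration

Take $\gamma=0.5$ and $\bar h=0.353$ s, the values reported in [1]. Then $gh_*=0.6$. Under Poisson steps, every gain with $K\preceq(1.69\ \mathrm s^{-1})J_h$ stabilizes the rate loop of any plant satisfying Assumption 1, and also its attitude loop for small $\beta$.

For a fixed step $h$, (12) gives, in normalized units,

$$\alpha=\tfrac12,\qquad \mu=\tfrac\omega2\cot\tfrac{\omega h}2.$$

Thus $D>0$ whenever $\omega h\in[\pi,2\pi)$ modulo $2\pi$. At $h=0.353$ s, a gyrostat nutating at 12 rad/s has an unstable rate loop for every positive gain proportional to its inertia.

Even in the limit of slow nutation, $D\le0$ requires $gh\le4/(3-\gamma)=1.6$. For this $\gamma$, robustness to all passive modes therefore costs a factor of $8/3$ in mean update rate relative to that fixed-step limit.

## V. Conclusion

For constant-gain TDC of passive linear free bodies with at least two axes, the supremum of the admissible mean steps over all i.i.d. schedules is $(1+\gamma)/((3-\gamma)g)$. Exponential steps reach this supremum, and no other shape does. State-independent schedules confined between positive bounds fail on a single flexible spacecraft, for every choice of TDC gains.

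The optimality result concerns mean-square stability and i.i.d. steps. Whether the same limit holds for almost-sure stability or for correlated steps is not settled here. The analysis assumes ideal collocated sensing and actuation, the decay rate is not claimed to be uniform over the plants, and the nonlinear result is local.

## Appendix A: Proof of Lemma 4

The function $U$ is analytic and has positive real part on $\operatorname{Re}p>0$. We use the Herglotz representation [14, Ch. I]. It states that $\operatorname{Re}U$ is the sum of a nonnegative multiple of $\operatorname{Re}p$ and the Poisson integral of a positive measure. On intervals where $U$ extends continuously, the measure has density $\operatorname{Re}U(i\omega)$. Its atom at zero contributes $\operatorname{Re}(1/p)\lim_{r\downarrow0}rU(r)$.

Since $H>0$, we have $U(r)\to1$ as $r\to\infty$, so the multiple of $\operatorname{Re}p$ is zero. Also, $rU(r)\to1/G$ as $r\downarrow0$, and $U$ extends continuously to the imaginary axis away from zero. Thus

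$$U_0(p)=U(p)-\frac1{Gp}$$

has real part equal to the Poisson integral of $\alpha$. This is the first identity in (14).

Because $\alpha$ is bounded, $U_0$ has bounded real part. After conformal transfer to the disc, Parseval's identity places it in the Hardy space $H^2$. Its product with any bounded analytic function is therefore the Poisson integral of its boundary values [14, Ch. II].

Apply this to the factor $p/(1+\epsilon p)$, using $U_0(i\omega)=\alpha-i(\mu-1/G)/\omega$. Taking real parts gives

$$\frac{rU_0(r)}{1+\epsilon r}
=\Big\langle\frac{\mu-1/G}{1+\epsilon^2\omega^2}\Big\rangle_r
+\Big\langle\frac{\epsilon\omega^2\alpha}{1+\epsilon^2\omega^2}\Big\rangle_r.$$

The last term equals

$$r\Big\langle\frac{\omega^2\alpha}{r^2+\omega^2}\Big\rangle_{1/\epsilon}=rU_0(1/\epsilon)+O(\epsilon),$$

which tends to $r$ as $\epsilon\downarrow0$. Since $\mu>0$, monotone convergence gives

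$$rU_0(r)=\langle\mu\rangle_r-1/G+r.$$

This is the second identity. ∎

## Appendix B: Proofs of Corollaries 1 and 2

*Corollary 1.* Fix the state dimension, and treat rate and attitude loops separately. At a parameter point $(A,B,\beta)$ covered by Theorem 1(a), choose $N$ so that the $N$-step transition matrix satisfies $\mathbb E\|\Psi_N\|^2<1$.

On bounded sets of passive plants and slopes, $\|\Psi_N\|$ is bounded by one polynomial in $h_1,\dots,h_N$. By dominated convergence, the point has a bounded relative neighborhood $O$ with $\mathbb E\sup_O\|\Psi_N\|^2<1$.

These suprema are i.i.d. over successive blocks of $N$ steps. By Markov's inequality and the Borel–Cantelli lemma, their product decays exponentially almost surely. Growth within blocks and holds is subexponential, because $\max_{j\le n}h_j=O(\log n)$ almost surely. Since $t_n/n\to\bar h$, all loops in $O$ converge exponentially on one event of probability one.

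The parameter set is a subset of a Euclidean space, so countably many such neighborhoods cover it. Intersecting the events over these neighborhoods and over all dimensions proves the claim. ∎

*Corollary 2.* By Lemma 1, $Y=\int_0^\infty e^{t\mathcal L^*}I\,dt$ is positive definite and satisfies $\mathcal L^*Y=-I$. Put $V=\xi^TY\xi$. The generator of the nonlinear loop applied to $V$ equals $-|\xi|^2+O(|\xi|^3)$. It is therefore at most $-2\kappa V$ on $\{V\le r\}$, for some $\kappa,r>0$.

The process $e^{2\kappa t}V(\xi(t))$, stopped when it first reaches or exceeds $r$, is a nonnegative supermartingale. By the maximal inequality, it stays below $r$ with probability at least $1-V(\xi(0))/r$. ∎

## References

[1] Y. Kim and H. Cho, "Variable-step time-delay control for proactive aperiodic spacecraft attitude control," arXiv:2608.10770, 2026.

[2] K. Youcef-Toumi and O. Ito, "A time delay controller for systems with unknown dynamics," *J. Dyn. Syst. Meas. Control*, vol. 112, pp. 133–142, 1990.

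[3] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," in *Proc. IEEE Conf. Decis. Control*, 2012, pp. 3270–3285.

[4] J. E. Colgate and G. G. Schenkel, "Passivity of a class of sampled-data systems: Application to haptic interfaces," in *Proc. Amer. Control Conf.*, 1994, pp. 3236–3240.

[5] R. Rebarber and S. Townley, "Nonrobustness of closed-loop stability for infinite-dimensional systems under sample and hold," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[6] M. Wakaiki, "Robustness of polynomial stability with respect to sampling," arXiv:2205.04130, 2022.

[7] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Discrete-time negative imaginary systems from ZOH sampling," arXiv:2312.05419, 2023.

[8] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Ind. Appl. Math.*, vol. 8, 1960.

[9] N. Bou-Rabee and J. M. Sanz-Serna, "Randomized Hamiltonian Monte Carlo," *Ann. Appl. Probab.*, vol. 27, 2017.

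[10] H. J. Kushner and L. Tobias, "On the stability of randomly sampled systems," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[11] D. Antunes, J. P. Hespanha, and C. Silvestre, "Volterra integral approach to impulsive renewal systems: Application to networked control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[12] H. Basu, F. Ferrante, and M. Fiacchini, "Output regulation of stochastic sampled-data systems with post-processing internal model," arXiv:2306.15317, 2023.

[13] J. C. Willems and G. L. Blankenship, "Frequency domain stability criteria for stochastic systems," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[14] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[15] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.
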